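\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage[onehalfspacing]{setspace}
\usepackage{lmodern, amsmath, amssymb, amsthm, enumerate}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\plim}{plim}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A Symmetry Proof of Vanishing Simultaneity Bias in Markets with Many Consumers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Moon and Newey on estimating individual demand from panel data. The theorem says that when prices clear markets of $M$ consumers with random price coefficients, least squares with time dummies estimates the mean coefficient with asymptotic bias $O(1/M)$. We show that the expected product of any market's price and any consumer's regression error is $O(1/M)$. The reason is that prices treat the consumers in a market symmetrically, so one consumer's coefficient can be replaced in this expectation by the market average, whose variance is of order $1/M$. The bound uses only second moments and has an explicit constant. We also justify the passage from moments to probability limits, which the original argument takes as given.
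\end{abstract}

\section{Introduction}

An equilibrium price depends on the preferences of every consumer who pays it, so it is endogenous even in a regression on individual data. \citet{mn} show that the resulting bias is of order $1/M$ in markets of $M$ consumers, provided that idiosyncratic preference shocks are uncorrelated with each other and with supply shocks. Their final and hardest result, Theorem 4, allows for both a random coefficient on price and a fixed time effect. Our aim is to give a simpler proof of that theorem.

The difficulty is that a consumer's coefficient enters both the regression error and, nonlinearly, the price. Moon and Newey split the bias into three terms and handle two of them by approximation. They construct prices that leave out the sampled consumer's coefficient, bound the approximation error with the mean value theorem, carry that bound over to average and demeaned prices, and then apply H\"older's inequality with fourth moments to each resulting product.

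We work with a single moment of the actual prices instead. The expected product of a price and a regression error separates exactly into moments of coefficients and moments of shocks. In the one coefficient moment that is not immediate, symmetry lets us replace the consumer's coefficient by the market average. The rate $1/M$ is then the variance of an average. No leave-out prices are constructed, demeaning costs only a factor of two, and the bound needs only second moments.

Like Moon and Newey, we measure bias by the ratio of moments in the usual formula for the probability limit of least squares. They take that formula as valid, appealing after their Theorems 1 and 2 to independent variation in the data, such as comes from independent markets. Their entire proof of Theorem 4 is therefore replaced by the proof of Theorem \ref{thm:main} below. For completeness we also prove the formula, in Theorem \ref{thm:limit}.

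Our argument draws on several earlier sources. The model, the $1/M$ rate, and the shock covariance \eqref{eq:cov} are taken from \citet{mn}, who build on the market model of \citet{kennan}. Theirs is the only earlier proof of the theorem that we know. \citet{cm} caution that price taking alone does not make prices exogenous for an individual, and \citet{cdghn} invoke the large-market result in their work on nonseparable panel demand. The symmetry step is the textbook argument that an i.i.d.\ summand has conditional expectation, given the sum, equal to the average \citep[Section 4.7]{durrett}. Our contribution is to apply it to this problem.

Section \ref{sec:linear} introduces the setting and treats a linear demand model. Section \ref{sec:random} gives the main result for the random coefficient model, and Section \ref{sec:conclusion} concludes. The proofs for Section \ref{sec:random} are in the Appendix.

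\section{A Linear Demand Model with Individual and Period Effects}\label{sec:linear}

We begin with a common price coefficient, in order to fix notation and record the one covariance of shocks that we need.

There are $N\geq2$ markets with $M$ consumers each. One consumer from each market is observed in periods $t=1,\dots,T$. The indices $i$ and $j$ refer both to sampled consumers and to their markets, while $k$ refers to any consumer, sampled or not. A bar denotes an average over all $M$ consumers in a market. Consumer $k$ in market $i$ has demand
\begin{align*}
q_{kt}=\beta_0p_{it}+\alpha_k+\phi_t+\eta_{kt},
\end{align*}
where $\alpha_k$ is an individual effect and $\phi_t$ is a nonrandom period effect. Supply per consumer is $\gamma+\delta p_{it}+\varepsilon_{it}$. Define
\begin{align*}
b\equiv\beta_0-\delta,\qquad u_{it}\equiv\gamma+\varepsilon_{it}-\phi_t-\bar\eta_{it}.
\end{align*}
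We take $b\neq0$, so the market clears at $p_{it}=(u_{it}-\bar\alpha_i)/b$.

\begin{assumption}\label{ass:shocks}
\begin{enumerate}[(i)]
\item The $\eta_{kt}$ are i.i.d.\ over all consumers and periods, with mean zero and variance $\sigma_\eta^2<\infty$;
\item $\varepsilon_{js}$ has finite variance and $\Cov(\varepsilon_{js},\eta_{it})=0$ for all sampled $i,j$ and all $s,t$.
\end{enumerate}
\end{assumption}

Under Assumption \ref{ass:shocks}, $\eta_{it}$ is correlated with $u_{js}$ only when it is one of the $M$ terms in $\bar\eta_{js}$. Hence
\begin{align}\label{eq:cov}
E[u_{js}\eta_{it}]=-\frac{\sigma_\eta^2}{M}\,\mathbf 1\{j=i,\ s=t\}.
\end{align}

Stack the sample into vectors $p,u,\eta$ of length $NT$, and let $Q$ be the orthogonal projection that removes individual and period effects. It has trace $(N-1)(T-1)$. The two-way fixed effects estimator equals $\beta_0+p'Q\eta/p'Qp$. Since $Qp=Qu/b$, and \eqref{eq:cov} gives $E[u'Q\eta]=-\sigma_\eta^2\tr(Q)/M$, we have the following result.

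\begin{theorem}\label{thm:linear}
If Assumption \ref{ass:shocks} holds and $E[p'Qp]>0$, then
\begin{align*}
\frac{E[p'Q\eta]}{E[p'Qp]}
=-\frac1M\,\frac{\sigma_\eta^2}{\beta_0-\delta}\,\frac{(1-1/N)(1-1/T)}{E[p'Qp]/(NT)}.
\end{align*}
\end{theorem}

Letting $N,T\to\infty$ gives the bias expression in Theorem 2 of \citet{mn}. The trace takes the place of their two sixteen-term covariance expansions.

\section{A Random Coefficient Demand Model with Period Effects}\label{sec:random}

We now turn to the model of Theorem 4 of \citet{mn}. Sampling, supply, $b$ and $u_{it}$ are unchanged, and consumer $k$ in market $i$ has demand
\begin{align*}
q_{kt}=(\beta_0+\omega_k)p_{it}+\phi_t+\eta_{kt}.
\end{align*}
The market clearing price is the product of a function of coefficients and a function of shocks,
\begin{align*}
p_{it}=h_iu_{it},\qquad h_i\equiv\frac1{b+\bar\omega_i}.
\end{align*}

Let $\hat\beta$ be the coefficient on $p_{it}$ when $q_{it}$ is regressed on $p_{it}$ and time dummies. Write $v_{it}\equiv\omega_ip_{it}+\eta_{it}$ for the regression error and $\tilde p_{it}\equiv p_{it}-N^{-1}\sum_jp_{jt}$ for the demeaned price. Partialling out the dummies gives
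\begin{align*}
\hat\beta=\beta_0+\frac AD,\qquad
A\equiv\frac1{NT}\sum_{i,t}\tilde p_{it}v_{it},\qquad
D\equiv\frac1{NT}\sum_{i,t}\tilde p_{it}^2.
\end{align*}
If $D=0$ then $A=0$, and $\hat\beta$ may be given any value. With $M$ fixed and $N,T\to\infty$, the usual least squares formula is
\begin{align}\label{eq:plim}
\plim(\hat\beta)=\beta_0+\lim B_{NT},\qquad B_{NT}\equiv\frac{E[A]}{E[D]}.
\end{align}

\begin{assumption}\label{ass:slopes}
\begin{enumerate}[(i)]
\item The $\omega_k$ are i.i.d.\ over all consumers, with mean zero and variance $\sigma_\omega^2<\infty$, and the collection of all $\omega_k$ is independent of the collection of all demand and supply shocks;
\item there are positive constants $c,K,\lambda$, not depending on $M,N,T$, such that $|b|\geq c$, $|b+\bar\omega_i|\geq c$ almost surely, $E[u_{it}^2]\leq K$, and $E[D]\geq\lambda$.
\end{enumerate}
\end{assumption}

Assumptions \ref{ass:shocks} and \ref{ass:slopes} follow from the hypotheses of Moon and Newey. Their Assumption 4 contains our conditions on means, independence and covariances. Their technical conditions bound $\phi_t$ and the fourth moments of $\omega_k$, $\varepsilon_{it}$ and $\eta_{kt}$, which gives $K$ and bounds the variances. They also bound $E[\tilde p_{it}^2]$ away from zero, which gives $\lambda$. Finally, they bound $|b+\bar\omega_i-(1-\rho)\omega_i/M|$ away from zero for all $M$ and all $\rho\in[0,1]$. Taking $\rho=1$, and then $M=1$ with $\rho=0$, gives $c$.

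\begin{theorem}\label{thm:main}
If Assumptions \ref{ass:shocks} and \ref{ass:slopes} hold, then for all $M$, $N$ and $T$,
\begin{align*}
|B_{NT}|\leq\frac{2C}{\lambda M},\qquad C\equiv\frac{2K\sigma_\omega^2}{c^3}+\frac{\sigma_\eta^2}{c}.
\end{align*}
In particular, the probability limit in \eqref{eq:plim} satisfies $\plim(\hat\beta)=\beta_0+O(1/M)$.
\end{theorem}

This is Theorem 4 of \citet{mn}, with an explicit constant. The bound does not use fourth moments, mutual independence of supply shocks, or constancy of moments over time. The rate cannot be improved, because when $\omega_k\equiv0$ equation \eqref{eq:cov} gives $E[A]=-(1-1/N)\sigma_\eta^2/(bM)$, while $E[D]\leq K/c^2$.

The next result supplies the step \eqref{eq:plim}, using the same moment conditions as Moon and Newey.

\begin{theorem}\label{thm:limit}
Suppose that Assumptions \ref{ass:shocks} and \ref{ass:slopes} hold, and that $\phi_t$ and the fourth moments of $\omega_k$, $\varepsilon_{it}$ and $\eta_{kt}$ are uniformly bounded. Fix $M$ and let $N\to\infty$, with $T$ either fixed or growing.
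\begin{enumerate}[(i)]
\item If $\hat\beta$ converges in probability to a constant, then \eqref{eq:plim} holds.
\item If markets are mutually independent, then $\hat\beta=\beta_0+B_{NT}+o_p(1)$.
\end{enumerate}
In either case $|\hat\beta-\beta_0|\leq2C/(\lambda M)+o_p(1)$.
\end{theorem}

Part (i) shows that, under the original hypotheses alone, any constant probability limit of $\hat\beta$ is $\beta_0+O(1/M)$. Part (ii) shows that with independent markets the limit exists whenever $B_{NT}$ converges. For instance, if markets are i.i.d.\ and the moments do not depend on $t$, then $B_{NT}=\Cov(p_{it},v_{it})/\Var(p_{it})$ for all $N$ and $T$.

Some condition like the independent variation that Moon and Newey invoke is needed for a constant limit to exist. To see this, take $M\geq2$, $\omega_k=\gamma=\phi_t=0$, standard normal $\eta_{kt}$, and $\varepsilon_{it}=S\eta_{it}$, where $S$ is a single fair random sign independent of the $\eta_{kt}$. The supply shocks are then i.i.d.\ and uncorrelated with all demand shocks. Given $S$, the observations are i.i.d., so $\hat\beta-\beta_0$ converges to $b(SM-1)/(M+1-2S)$, which depends on $S$.

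\section{Conclusion}\label{sec:conclusion}

We have derived the $1/M$ bound on simultaneity bias from the variances of two market averages, those of the preference shocks and of the price coefficients. The second enters because the equilibrium price is symmetric in the consumers of a market. Symmetry does not depend on linearity, so the same step may be useful for the more general demand and supply models proposed by \citet{mn}. The product form of the price does depend on linearity, and would need a substitute there.

{\small\singlespacing
}

\appendix
\section{Appendix}

\subsection*{Proof of Theorem \ref{thm:main}}
\begin{proof}
Fix a period $t$ and sampled consumers $i$ and $j$, possibly equal. Since coefficients are independent of shocks,
\begin{align}\label{eq:factor}
E[p_{jt}v_{it}]=E[\omega_ih_ih_j]\,E[u_{it}u_{jt}]+E[h_j]\,E[u_{jt}\eta_{it}].
\end{align}
Permuting the coefficients within market $i$ changes neither $h_ih_j$ nor the joint distribution of all coefficients. Thus $E[\omega_kh_ih_j]$ is the same for every consumer $k$ in market $i$. Averaging over these consumers and using $E[\bar\omega_i]=0$ gives
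\begin{align*}
E[\omega_ih_ih_j]=E[\bar\omega_i(h_ih_j-b^{-2})].
\end{align*}
Each of $h_i$, $h_j$ and $b^{-1}$ is at most $1/c$ in absolute value, and $h_i-b^{-1}=-\bar\omega_ih_i/b$. Therefore $|h_ih_j-b^{-2}|\leq(|\bar\omega_i|+|\bar\omega_j|)/c^3$. As $E[\bar\omega_i^2]=E[\bar\omega_j^2]=\sigma_\omega^2/M$,
\begin{align*}
|E[\omega_ih_ih_j]|\leq\frac{E[\bar\omega_i^2]+E|\bar\omega_i\bar\omega_j|}{c^3}\leq\frac{2\sigma_\omega^2}{c^3M}.
\end{align*}
Substituting this bound, $|E[u_{it}u_{jt}]|\leq K$, and \eqref{eq:cov} into \eqref{eq:factor} yields $|E[p_{jt}v_{it}]|\leq C/M$. Because $\tilde p_{it}$ is one price minus an average of prices, $|E[A]|\leq2C/M$. Dividing by $E[D]\geq\lambda$ completes the proof.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:limit}}
\begin{proof}
We have $|p_{it}|\leq|u_{it}|/c$ and $|v_{it}|\leq|\omega_i||u_{it}|/c+|\eta_{it}|$, with $\omega_i$ independent of $u_{it}$. So $p_{it}$ and $v_{it}$ have uniformly bounded fourth moments, and $A$ and $D$ are bounded in $L^2$.

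(i) Let $\beta^*$ be the limit. Then $A-(\beta^*-\beta_0)D=(\hat\beta-\beta^*)D$ tends to zero in probability. The left side is bounded in $L^2$, hence uniformly integrable, so its expectation also tends to zero. Dividing by $E[D]\geq\lambda$ gives $B_{NT}\to\beta^*-\beta_0$.

(ii) Write $A=T^{-1}\sum_t(X_t-Y_tZ_t)$, where $X_t$, $Y_t$ and $Z_t$ are the sample means over $i$ of $p_{it}v_{it}$, $p_{it}$ and $v_{it}$. By independence of markets, each has variance $O(1/N)$ uniformly in $t$. By Cauchy--Schwarz, both $X_t-E[X_t]$ and
\begin{align*}
Y_tZ_t-E[Y_t]E[Z_t]=(Y_t-E[Y_t])Z_t+E[Y_t](Z_t-E[Z_t])
\end{align*}
have $L^1$ norm $O(N^{-1/2})$ uniformly in $t$. Thus $A$ is within $O(N^{-1/2})$ in $L^1$ of a nonrandom number, and therefore of $E[A]$. The same argument with $p_{it}$ in place of $v_{it}$ applies to $D$. Since $B_{NT}$ is bounded by Theorem \ref{thm:main}, it follows that $A-B_{NT}D=o_p(1)$. With probability approaching one $D\geq\lambda/2$, and so
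\[
\hat\beta-\beta_0-B_{NT}=\frac{A-B_{NT}D}{D}=o_p(1).\qedhere
\]
\end{proof}

\end{document}
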